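\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}[1]{\mathbb{I}_{\{ #1 \}}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\W}{\mathfrak{W}_{t_0,T}}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\lag}{\langle h\rangle}

\begin{document}

\title{\bf On Sharp Wigner-Ville Approximations\\ and the Unicity of Time-Varying\\ Quantile-Based Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact worst-case rates at which Wigner-Ville spectra approach the time-varying quantile-based spectrum are obtained for every summable strong mixing rate, for uniform mixing rates $k^{-\delta}$ with $\delta>1/2$, and, after integration in frequency, without any dependence assumption. The marginals need not be continuous. A sharp quantitative form of unicity follows.

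\medskip
\noindent{\bf Keywords}: Copula-based spectrum, Local stationarity, Mixing, Optimal rates, Wigner-Ville spectrum.
\end{abstract}

\section{Introduction}

Eugene Wigner devised his distribution in 1932 for the needs of quantum physics, and Jean Ville brought it to signal analysis in 1948. Its attraction for time series is that it is computed from the process itself, with no model and no tuning. In return, it gives distant lags the same weight as near ones, which is what the lag windows of Parzen~(1957) were designed to avoid. This paper determines the cost of that choice for quantile-based spectra.

Quantile-based spectra replace the covariances of a series with those of its level-crossing indicators. They go back to Hong~(1999) and Li~(2008). Dette et al.~(2015) and Kley et al.~(2016) developed their copula form, and Goto et al.~(2022) an integrated version. Birr et al.~(2017) extended them to locally stationary arrays by means of approximating stationary processes.

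To show that the choice of those processes is immaterial, Birr et al.~(2016) compared the time-varying spectrum with a Wigner-Ville spectrum, following Dahlhaus~(1996). Their Proposition~1 asserts that the difference is $o(1)$, uniformly in frequency, when the marginals are continuous and the indicator covariances have bounded absolute sums (Assumptions (C) and (A) below).\footnote{All comparisons refer to the preprint of November 2016. The journal version (2018), which we have not consulted, may phrase its assumptions differently.} Their proof uses that the tails of those sums are uniformly small. This does not follow from (A), and we show that the assertion is false as stated. We replace it with the following results, none of which needs~(C).
\begin{enumerate}
\item[(i)] Under strong mixing at a summable rate $a$, the worst-case uniform error has exact order $\sum_{h\ge1}\min\{a(h),h/T\}$. For every nonsummable $a$, convergence can fail, even under (A) and (C).
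\item[(ii)] Under uniform mixing, summability is not needed. For coefficients $O(k^{-\delta})$, uniform convergence is guaranteed precisely when $\delta>1/2$, and the exact rate is $T^{-(2\delta-1)/(2\delta+3)}$.
\item[(iii)] Under (A) alone, the integrated spectra converge uniformly at the exact rate $T^{-1/2}$. With no assumption on dependence, they converge in every $L^p$, $p<\infty$. A projection of the Wigner-Ville spectrum then attains the optimal rate $T^{-\min(2/3,1/p)}$, with an unavoidable extra factor $(\log T)^{1/3}$ at $p=3/2$.
\end{enumerate}
In (i) and (iii), no functional of the distribution of the $T$th row of the array has a better rate.

Our starting point, a lag-by-lag comparison, extends inequality~(8) of Birr et al.~(2016) to arbitrary marginals. Such a comparison does not suffice for (ii), which rests on a covariance inequality proved by stopping a likelihood ratio at many levels (Lemma~\ref{L2}). The optimal $L^p$ rates rest on an interpolation inequality (Lemma~\ref{L3}). Its case $p=1$ is essentially the sharp Wasserstein bound with exponent $2/3$ of Slipantschuk et al.~(2026, Section~3.4.3), and at $p=3/2$ we adapt the truncation method of Ledoux~(2003). Some of our lower bounds use Rudin-Shapiro signs, which Rahimi~(2026) also uses to prove optimality of Wasserstein rates.

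Section~2 recalls Wigner-Ville spectra and their primitives, and Section~3 the time-varying copula spectra. Section~4 contains the representation results. Section~5 proves that they are sharp and ends with the corollary on unicity.

\section{Wigner-Ville spectra}

The Wigner-Ville cross-spectrum at time $t$ of two real series $Y,Y'$ is
\[
\frac1{2\pi}\sum_{h\in\Z}g_he^{-ih\omega},\qquad g_h=\Cov\big(Y_{\lfloor t+h/2\rfloor},Y'_{\lfloor t-h/2\rfloor}\big);
\]
see Martin and Flandrin~(1985). It can be negative even when $Y=Y'$. Dahlhaus (1996, Theorem~2.2) proved its $L^2$ convergence to the time-varying spectral density of a locally stationary process. Van Delft and Eichler~(2018) obtained a functional counterpart, and Bitter et al.~(2021) one in continuous time.

Write $\|\cdot\|_p$ for the norm of $L^p((-\pi,\pi],d\omega/2\pi)$. The series above may diverge. However, for every bounded sequence $g$, its termwise primitive
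\[
\mathcal Ig(\lambda):=\frac1{2\pi}\Big(g_0\lambda+\sum_{h\ne0}\frac{ig_h}{h}e^{-ih\lambda}\Big),\qquad\lambda\in(-\pi,\pi],
\]
converges in all $L^p$, $p<\infty$, by the Hausdorff-Young inequality. If $g_h=\hat\nu_h:=\int e^{ih\omega}\nu(d\omega)$ for a complex measure $\nu$, integration by parts shows that $\mathcal Ig$ is almost everywhere the function $\lambda\mapsto\nu((-\pi,\lambda])$ minus its average.

\section{Copula spectra for locally stationary processes}

Let $F_{t;T}$ and $F_{r,s;T}$ be the distribution functions of $X_{t,T}$ and $(X_{r,T},X_{s,T})$.

\begin{defin}[Birr et al.~2017]
An array $\{X_{t,T}:t\in\Z,\,T\in\mathbb N\}$ is {\em locally strictly stationary}, with constant $L$, if to each $u\in(0,1)$ corresponds a strictly stationary process $X_u$ such that the distribution functions $G^u_h$ of $(X_u(0),X_u(-h))$ satisfy
\begin{equation}\label{lss}
\sup_{x,y}|F_{r,s;T}(x,y)-G^u_{r-s}(x,y)|\le L\big(\max(|r/T-u|,|s/T-u|)+1/T\big)
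\end{equation}
whenever $1\le r,s\le T$.
\end{defin}

Let $G^u$ and $q^u$ be the marginal distribution and quantile functions of $X_u$. For $\tau_1,\tau_2\in(0,1)$, which we omit from the notation, put
\[
\gamma^u_h:=\Cov\big(\I{X_u(0)\le q^u(\tau_1)},\I{X_u(-h)\le q^u(\tau_2)}\big).
\]
By the spectral theorem, these are the Fourier coefficients of a complex measure $\mu^u$ on the circle. Its total variation is at most $1/4$, and it is nonnegative if $\tau_1=\tau_2$. The {\em time-varying copula spectral density} and the (centred) {\em integrated spectrum} are
\[
\f^u(\omega):=\frac1{2\pi}\sum_{h\in\Z}\gamma^u_he^{-ih\omega}\qquad\text{and}\qquad\F^u:=\mathcal I\gamma^u.
\]
The first is defined, at least in $L^2$, when $\gamma^u$ is square summable. The second always exists.

To allow for atoms, let $\psi(\tau):=G^u(q^u(\tau))$, extended by $0$ for $\tau\le0$ and by $1$ for $\tau\ge1$. Call $\tau$ {\em regular} if $\psi$ is continuous at $\tau$. Since $\psi$ is monotone, all but countably many levels are regular. Define
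\[
\psi^*(\tau):=\sup_{e>0}\frac{\psi(\tau+e)-\psi(\tau-e)}{2e},\qquad L_u:=3\max\Big(L,\frac1u,\frac1{1-u}\Big),
\]
\[
\Lambda:=L_u\big(3+2\psi^*(\tau_1)+2\psi^*(\tau_2)\big).
\]
By the Hardy-Littlewood maximal inequality for the measure $d\psi$, the set $\{\psi^*>x\}$ has Lebesgue measure at most $3/x$. Thus $\Lambda$ is finite for almost all levels, whatever the marginals.

If the $F_{t;T}$ are continuous, so is $G^u$, by (\ref{lss}). Then $\psi(\tau)=\tau$ on $(0,1)$ and $\Lambda\le7L_u$. In that case all the bounds below are uniform in $(\tau_1,\tau_2)\in(0,1)^2$ and over compact sets of $u\in(0,1)$.

\section{Wigner-Ville representation of the time-varying spectrum}

Throughout, $T\ge2$, $t_0=\lfloor uT\rfloor$ and $\lag=\max(1,|h|)$. With $r=\lfloor t+h/2\rfloor$ and $s=\lfloor t-h/2\rfloor$, let
\[
\gamma_{t;T}(h):=\Cov\big(\I{X_{r,T}\le F^{-1}_{r;T}(\tau_1)},\I{X_{s,T}\le F^{-1}_{s;T}(\tau_2)}\big),
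\]
\[
\W(\omega):=\frac1{2\pi}\sum_{h\in\Z}\gamma_{t_0;T}(h)e^{-ih\omega},\qquad \F_{t_0,T}:=\mathcal I\gamma_{t_0;T}.
\]
We denote by $\alpha(k)\le\beta(k)\le\phi(k)$ the usual mixing coefficients, maximized over time and over the rows of the array. In particular, $\phi(k)$ is the supremum of $|P(A'\mid A)-P(A')|$, where $A$ depends on a row up to some time $s$ and $A'$ on that row from time $s+k$ on. The letter $a$ stands for a nonincreasing sequence tending to zero, normalized by $a(1)=1$. We refer to the following assumptions.

\begin{description}
\item[(A)] $\sum_h|\gamma_{t;T}(h)|\le K$ for all $t,T,\tau_1,\tau_2$.
\item[(C)] All $F_{t;T}$ are continuous.
\item[(E)] $|\gamma_{t;T}(h)|\le a(|h|)$ for all $h\ne0$ and all $t,T,\tau_1,\tau_2$.
\item[(U)] $\phi(k)\le Bk^{-\delta}$ for all $k\ge1$, where $B>0$ and $\delta>1/2$.
\end{description}
The envelope condition (E) holds if $\alpha\le a$. Put
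\[
R_q(T):=\Big(\sum_{h\ge1}\min\{a(h),h/T\}^q\Big)^{1/q},\qquad q=1,2.
\]

\begin{prop}\label{P1}
Let $\{X_{t,T}\}$ be locally strictly stationary.
\begin{enumerate}
\item[(a)] Under {\bf(A)}, $\sum_h|\gamma^u_h|\le K$ for all $u,\tau_1,\tau_2$.
\item[(b)] Under {\bf(E)},
\begin{align*}
\|\W-\f^u\|_\infty&\le\Lambda R_1(T)&&\text{if }\textstyle\sum a(h)<\infty,\\
\|\W-\f^u\|_2&\le\Lambda R_2(T)&&\text{if }\textstyle\sum a(h)^2<\infty.
\end{align*}
\item[(c)] Assumption {\bf(U)} implies {\bf(A)} and
\[
\|\W-\f^u\|_\infty\le C_{B,\delta}\,\Lambda\,T^{-(2\delta-1)/(2\delta+3)}.
\]
\end{enumerate}
The errors in (b) and (c) tend to zero for all regular $\tau_1,\tau_2$, even if $\Lambda=\infty$.
\end{prop}

For $a(h)\asymp h^{-\delta}$, we have $R_1\asymp T^{-(\delta-1)/(\delta+1)}$ if $\delta>1$, and $R_2\asymp T^{-(2\delta-1)/(2\delta+2)}$ if $\delta>1/2$. Geometric decay gives $R_1\asymp(\log T)^2/T$. Irregular levels must be excluded: for i.i.d.\ Bernoulli rows with $P(X_{t,T}=0)=\frac12-\frac1{4T}$ and $\tau_1=\tau_2=\frac12$, one finds $\W=0$ but $\f^u=1/(8\pi)$.

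The proof requires two lemmas. Write $d_h:=\gamma_{t_0;T}(h)-\gamma^u_h$.

\begin{lemma}\label{L1}
For all $h\in\Z$, $|d_h|\le\Lambda\lag/T$. If $\tau_1,\tau_2$ are regular, then $d_h\to0$ as $T\to\infty$ for each fixed $h$.
\end{lemma}

\noindent\textbf{Proof.} Let $e=L_u\lag/T$. The indices $r=\lfloor t_0+h/2\rfloor$ and $s=\lfloor t_0-h/2\rfloor$ satisfy $r-s=h$ and lie within $2\lag$ of $uT$. If both are in $[1,T]$, then $|F_{r,s;T}-G^u_h|\le e$ by (\ref{lss}). Otherwise $e\ge1$, and the same bound is trivial. The marginals inherit it.

Let $x_1=F^{-1}_{r;T}(\tau_1)$ and $x_2=F^{-1}_{s;T}(\tau_2)$. Then $\gamma_{t_0;T}(h)$ is within $3e$ of
\begin{equation}\label{mid}
\Cov\big(\I{X_u(0)\le x_1},\I{X_u(-h)\le x_2}\big).
\end{equation}
Since $G^u(x_1)\ge\tau_1-e$, we have $x_1\ge q^u(\tau_1-e)$ if $\tau_1-e>0$. If $\tau_1+e<1$, then $F_{r;T}(q^u(\tau_1+e))\ge\tau_1$, so $x_1\le q^u(\tau_1+e)$. In all cases, therefore, $G^u(x_1)$ lies in $[\psi(\tau_1-e),\psi(\tau_1+e)]$, and likewise for $x_2$. Replacing $x_j$ with $q^u(\tau_j)$ changes (\ref{mid}) by at most $|G^u(x_j)-\psi(\tau_j)|$. Hence
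\[
|d_h|\le3e+\sum_{j=1}^2\big(\psi(\tau_j+e)-\psi(\tau_j-e)\big),
\]
which gives both claims.\hfill$\qed$

\medskip
The next lemma gains a factor $m^{-1/2}$ over the termwise bound, and it remains valid where that bound is infinite.

\begin{lemma}\label{L2}
Let a process $(X_k)$, not necessarily stationary, satisfy {\bf(U)}. Let $\mathcal F_s=\sigma(X_k:k\le s)$, and let $\xi_k$ be a function of $X_k$ with $\E\xi_k=0$ and $|\xi_k|\le1$. Then, for all $s\in\Z$ and $m\ge1$,
\[
\sum_{k\ge s+m}\big|\E(\xi_k\mid\mathcal F_s)\big|\le C_{B,\delta}\,m^{1/2-\delta}\qquad\text{almost surely.}
\]
\end{lemma}

\noindent\textbf{Proof.} By monotone convergence, we may assume that only finitely many $\xi_k$ are nonzero. Let $\Delta(m)$ be the least almost sure bound for the left-hand side that is valid for all $s$. Define $\Delta_0(H)$ in the same way for the sum over $s+H\le k<s+2H$, and put $\bar\Delta=1+\Delta(1)$. Then $\Delta(m)\le\sum_{i\ge0}\Delta_0(2^im)$.

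{\em Step 1: stopping a likelihood ratio.} To bound $\Delta_0(H)$, it suffices to bound $\E_QZ_H$, where $Q=P(\cdot\mid A)$ with $A\in\mathcal F_s$, $P(A)>0$, and
\[
Z_k=\zeta_1+\dots+\zeta_k,\qquad\zeta_k=\pm\xi_{s+H-1+k},\qquad 1\le k\le H,
\]
with arbitrary nonrandom signs. Let $\mathcal G_k=\sigma(\zeta_1,\dots,\zeta_k)$. The $P$-martingale $N_k=P(A\mid\mathcal G_k)/P(A)-1$ satisfies $N_0=0$ and
\[
\E|N_H|\le2\phi(H)\le v:=2BH^{-\delta}.
\]
Fix $b\ge2$, and let $J$ be the least integer with $4^J>H$. Put $\sigma_0=0$, and for $1\le j\le J$ let $\sigma_j$ be the first $k\le H$ with $|N_k|\ge b^jv$, or $\infty$ if there is none. By Doob's inequality and the bound on $\E|N_H|$,
\[
P(\sigma_j<\infty)\le b^{-j},\qquad Q(\sigma_j<\infty)\le b^{-j}+v.
\]
Let $m_j=\lfloor4^{-j}H\rfloor$, $\eta_j=\min_{0\le i\le j}(\sigma_i+m_i)$ and $\eta=\eta_J$. The $\eta_j$ are stopping times, with $\eta_0=H$ and $\eta\le\sigma_J$. Decompose
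\[
Z_H=Z_\eta+\sum_{j=1}^JU_j,\qquad U_j=\sum_{\eta_j<k\le\eta_{j-1}}\zeta_k.
\]

If $\sigma_j=\infty$, then $U_j=0$. On $\{\sigma_j=i\}$, the range of summation in $U_j$ is $\mathcal G_i$-measurable and contains only indices $k>i+m_j$. Conditioning on $\mathcal F_{s+H-1+i}$, which contains both $\mathcal G_i$ and $A$, and summing over $i$ gives
\begin{equation}\label{far}
|\E_QU_j|+|\E U_j|\le(2b^{-j}+v)\,\Delta(m_j+1).
\end{equation}

Next, the martingale $M_k=\E(Z_H\mid\mathcal G_k)$ satisfies $|M_k-Z_k|\le\Delta(1)$, so its increments are bounded by $2\bar\Delta$. By orthogonality of martingale increments,
\begin{equation}\label{near}
\begin{split}
|\E_QZ_\eta-\E Z_\eta|=|\E N_HZ_\eta|&\le\bar\Delta v+|\E N_HM_\eta|\\
&\le\bar\Delta v+2\bar\Delta\,\E\sum_{k\le\eta}|N_k-N_{k-1}|.
\end{split}
\end{equation}
Each $k\le\eta$ belongs to an interval $(\sigma_j,\sigma_{j+1}]$ with $0\le j<J$, and that interval contains at most $m_j$ such indices. We apply the Cauchy-Schwarz inequality on each interval. We then use the inequality of Davis~(1970), which bounds the expected square function of a martingale by an absolute constant $C$ times its expected maximal modulus. The $j$th interval thus contributes to the last expectation in (\ref{near}) at most
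\begin{align*}
C\sqrt{m_j}\;\E\max_{k\le H}|N_{k\wedge\sigma_{j+1}}-N_{k\wedge\sigma_j}|
&\le C\sqrt{m_j}\,\big(b^{j+1}vP(\sigma_j<\infty)+2v\big)\\
&\le C(b+2)v\sqrt{m_j}.
\end{align*}
Now $\sum_j\sqrt{m_j}\le2\sqrt H$, $J\le2\sqrt H$ and $\E Z_H=0$. So (\ref{far}) and (\ref{near}) yield
\begin{equation}\label{rec}
\Delta_0(H)\le C_B\,b\,\bar\Delta\,H^{1/2-\delta}+2\sum_{j=1}^Jb^{-j}\Delta(m_j+1).
\end{equation}

{\em Step 2: solving the recursion.} For $0<e\le\delta-1/2$, let $\Gamma_e=\sup_HH^e\Delta_0(H)$. This is finite, because $|\E(\xi_k\mid\mathcal F_s)|\le2\phi(k-s)$ and only finitely many $\xi_k$ are nonzero. We have $\Delta(m)\le\Gamma_em^{-e}/(1-2^{-e})$ and $m_j+1>4^{-j}H$. Choosing $b$ large in terms of $e$, we get from (\ref{rec})
\begin{equation}\label{rec2}
H^e\Delta_0(H)\le C_{B,e}\,\bar\Delta\,H^{e+1/2-\delta}+\Gamma_e/4.
\end{equation}
First take $e=(\delta-1/2)/2$. Since $\bar\Delta\le1+\Gamma_e/(1-2^{-e})$, there is $H_0=H_0(B,\delta)\ge1$ such that the right-hand side of (\ref{rec2}) is at most $1/4+\Gamma_e/2$ for $H\ge H_0$. For smaller $H$ we use $\Delta_0(H)\le H$. It follows that $\Gamma_e\le H_0^{1+e}$, so $\bar\Delta$ is bounded in terms of $B$ and $\delta$. Now take $e=\delta-1/2$ in (\ref{rec2}). This gives $\Gamma_e\le\frac43C_{B,e}\bar\Delta$, and the lemma follows.\hfill$\qed$

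\medskip
\noindent\textbf{Proof of Proposition~\ref{P1}.} At regular levels, (a) follows from Lemma~\ref{L1} and Fatou's lemma. For any $\tau$, there are regular levels $\tau^{(n)}$ with $\psi(\tau^{(n)})\to\psi(\tau)$. Indeed, if $\psi(\tau)=\tau$, take $\tau^{(n)}\uparrow\tau$ and note that $\tau^{(n)}\le\psi(\tau^{(n)})\le\tau$; otherwise $\psi$ is constant on $[\tau,\psi(\tau))$. Changing $\tau_j$ changes $\gamma^u_h$ by no more than it changes $\psi(\tau_j)$. A second use of Fatou's lemma gives (a) at all levels.

For the rest we may assume that the levels are regular, since otherwise $\Lambda=\infty$. Under (E), Lemma~\ref{L1} gives $|\gamma^u_h|\le a(|h|)$. As $\Lambda\ge2$, we get $|d_h|\le\Lambda\min\{a(|h|),|h|/T\}$ for $h\ne0$, while $|d_0|\le\Lambda/T\le\Lambda R_q(T)$. The triangle inequality and Parseval's identity yield (b).

Under (U), apply Lemma~\ref{L2} to the centred indicators $\xi_k$ of level $\tau_1$ in row $T$. For $h\ge2$ we have $|\gamma_{t;T}(h)|\le\E|\E(\xi_{t+\lfloor h/2\rfloor}\mid\mathcal F_t)|$. Negative lags are handled with $\tau_2$ in place of $\tau_1$. Therefore
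\[
\sum_{|h|\ge2m}|\gamma_{t;T}(h)|\le4C_{B,\delta}\,m^{1/2-\delta}.
\]
This proves (A), and by Fatou's lemma $\gamma^u$ obeys the same tail bound. Hence $\sum_h|d_h|\le8\Lambda m^2/T+8C_{B,\delta}m^{1/2-\delta}$, and $m=\lceil T^{2/(2\delta+3)}\rceil$ gives (c).

In each case the tails of $\sum|d_h|$, or of $\sum|d_h|^2$, are small uniformly in $T$. The final claim then follows from $d_h\to0$.\hfill$\qed$

\medskip
We now drop all restrictions on dependence. Consider the complex measures $\nu$ on the circle with total variation at most $1/4$, required to be nonnegative if $\tau_1=\tau_2$. Among them, let $\nu^*$ be any minimizer of
\[
\sup_{h\in\Z}|\hat\nu_h-\gamma_{t_0;T}(h)|/\lag.
\]
A minimizer exists by weak-$*$ compactness and lower semicontinuity. The {\em projected} integrated Wigner-Ville spectrum $\F^*_{t_0,T}:=\mathcal I\hat\nu^*$ involves no tuning parameter, and it is nondecreasing if $\tau_1=\tau_2$. Put
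\[
r_p(T):=\begin{cases}T^{-2/3},&1\le p<3/2,\\ T^{-2/3}(\log T)^{1/3},&p=3/2,\\ T^{-1/p},&3/2<p<\infty.\end{cases}
\]

\begin{prop}\label{P2}
For every locally strictly stationary array and $1\le p<\infty$,
\begin{enumerate}
\item[(a)] $\|\F_{t_0,T}-\F^u\|_p\le C_p\Lambda\,T^{-1/\max(p,2)}$;
\item[(b)] $\|\F^*_{t_0,T}-\F^u\|_p\le C_p\Lambda\,r_p(T)$;
\item[(c)] if {\bf(A)} holds, $\|\F_{t_0,T}-\F^u\|_\infty\le(\Lambda+K)\,T^{-1/2}$.
\end{enumerate}
\end{prop}

Part (b) relies on the following lemma, in which $V$ denotes total variation over a period.

\begin{lemma}\label{L3}
Let $D$ be real and $2\pi$-periodic, with mean zero, $V(D)\le1$, and all Fourier coefficients bounded in modulus by $1/T$. Then $\|D\|_p\le C_pr_p(T)$.
\end{lemma}

\noindent\textbf{Proof.} Note that $|D|\le1$. Let $\ell$ be normalized Lebesgue measure, and put $A_wg(x)=w^{-1}\int_0^wg(x+y)\,dy$. For every $w>0$,
\[
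\|g-A_wg\|_1\le wV(g),\qquad\|A_wD\|_2^2\le\frac1{T^2}\sum_{h\ne0}\min\Big(1,\frac4{w^2h^2}\Big)\le\frac8{wT^2}.
\]
Markov's inequality gives
\[
\ell(|D|\ge2y)\le\inf_{w>0}\Big(\frac wy+\frac8{wT^2y^2}\Big)\le\frac6{Ty^{3/2}}.
\]
Thus $\|D\|_p^p\le C_p\int_0^1y^{p-1}\min(1,T^{-1}y^{-3/2})\,dy$, which settles $p\ne3/2$.

For $p=3/2$, let $\theta_y(x)=\max(-y,\min(x,y))$ and $b=68^2$. Split $D$ into
\[
D_1=\theta_y(D),\qquad D_2=\theta_{by}(D)-\theta_y(D),\qquad D_3=D-\theta_{by}(D).
\]
The maps $\theta_y$ and $\theta_{by}-\theta_y$ are nondecreasing, so the increments of $D_1$ and $D_2$ never have opposite signs. Hence $v(y):=V(D_2)=V(\theta_{by}(D))-V(\theta_y(D))$. Since $V(\theta_y(D))$ is nondecreasing in $y$ and lies in $[0,1]$, telescoping gives
\begin{equation}\label{fru}
\int_0^\infty v(y)\,\frac{dy}y\le\log b.
\end{equation}
On $\{|D|\ge5y\}$ we have $|D_2|\ge4y$. Also $|A_wD_1|\le y$ and
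\[
D_2=(D_2-A_wD_2)+A_wD-A_wD_1-A_wD_3.
\]
Applying Markov's inequality to the three other terms and minimizing over $w$,
\[
\ell(|D|\ge5y)\le\frac{6\sqrt{v(y)}}{Ty^{3/2}}+\frac{\|D_3\|_1}y.
\]
Let $I=\|D\|_{3/2}^{3/2}$, so that $I\le17\int_0^1y^{1/2}\ell(|D|\ge5y)\,dy$. From $|D_3|\le|D|\I{|D|>by}$ and Fubini's theorem, $\int_0^\infty y^{-1/2}\|D_3\|_1\,dy\le2b^{-1/2}I=I/34$. Using $\ell\le1$ for $y\le T^{-2/3}$, we obtain
\[
I\le\frac{17}T+\frac{102}T\int_{T^{-2/3}}^1\sqrt{v(y)}\,\frac{dy}y+\frac I2.
\]
By (\ref{fru}) and the Cauchy-Schwarz inequality, the integral is at most $(\log b\,\log T)^{1/2}$. Therefore $I\le CT^{-1}(\log T)^{1/2}$, as required.\hfill$\qed$

\medskip
\noindent\textbf{Proof of Proposition~\ref{P2}.} Assume $\Lambda<\infty$. We have $\F_{t_0,T}-\F^u=\mathcal Id$, whose linear term is at most $\Lambda/(2T)$ in modulus. By Lemma~\ref{L1} and $|d_h|\le1/2$,
\[
|d_h/h|\le\Lambda\min(1/T,1/|h|),\qquad h\ne0.
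\]
The Hausdorff-Young inequality gives (a) for $p\ge2$, and the case $p<2$ follows from $p=2$. Under (A), $\sum|d_h|\le2K$. Splitting at $|h|=\sqrt T$ gives $\sum_{h\ne0}|d_h/h|\le2(\Lambda+K)T^{-1/2}$, hence (c).

The measure $\mu^u$ competes in the definition of $\nu^*$, so $|\hat\nu^*_h-\gamma^u_h|\le2\Lambda\lag/T$. The linear term of $\mathcal I(\hat\nu^*-\gamma^u)$ is thus at most $\Lambda/T$. The remaining part $D$ is periodic, has mean zero, and has Fourier coefficients bounded by $\Lambda/T$. Its derivative is $\nu^*-\mu^u$ minus the uniform measure of the same mass, so $V(D)\le1$. Lemma~\ref{L3}, applied to the real and imaginary parts of $D/\Lambda$, gives (b).\hfill$\qed$

\section{Optimality and unicity}

Call an array {\em standard} if it is locally strictly stationary with $L=1$ and all $X_{t,T}$ are uniform on $[-1,1]$. Standard arrays satisfy (C). Call two arrays {\em $T$-twins} if their $T$th rows have the same distribution. A tilde refers to the second twin.

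\begin{prop}\label{P3}
Fix $u,\tau_1,\tau_2\in(0,1)$. The following hold for all large $T$, with constants $c>0$ not depending on $T$.
\begin{enumerate}
\item[(a)] Some standard array satisfies {\bf(A)} and $\|\W-\f^u\|_\infty\ge c$. It can be chosen with $\gamma_{t;T}(h)=0$ for $|h|>\sqrt T$ or, alternatively, with $\beta\le a$ for any given nonsummable $a$.
\item[(b)] There are standard $T$-twins with $\beta\le a$ such that $\|\f^u-\tilde\f^u\|_\infty\ge cR_1(T)$ if $\sum a(h)<\infty$, and $\|\f^u-\tilde\f^u\|_2\ge cR_2(T)$ if $\sum a(h)^2<\infty$.
\item[(c)] For every $\delta>0$, some standard array satisfies $\phi(k)\le k^{-\delta}$ and
\[
\|\W-\f^u\|_\infty\ge cT^{-(2\delta-1)/(2\delta+3)}.
\]
\item[(d)] Some standard array satisfies $\|\F_{t_0,T}-\F^u\|_1\ge cT^{-1/2}$.
\item[(e)] For $1\le p<\infty$, there are standard $T$-twins with $\|\F^u-\tilde\F^u\|_p\ge c\,r_p(T)$.
\item[(f)] There are standard $T$-twins satisfying {\bf(A)} with $K=1$ such that $\|\F^u-\tilde\F^u\|_\infty\ge cT^{-1/2}$.
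\end{enumerate}
\end{prop}

\noindent\textbf{Proof.} To a sequence $S$ of centred $\pm1$ variables, associate $Y_t=S_tU_t$, where the $U_t$ are i.i.d.\ uniform on $(0,1)$ and independent of $S$. This does not increase the mixing coefficients. Each $Y_t$ has the uniform distribution function $G$ on $[-1,1]$. For $r\ne s$, conditioning on $(S_r,S_s)$ gives
\[
P(Y_r\le x,Y_s\le y)=G(x)G(y)+\E(S_rS_s)\,\bar G(x)\bar G(y),\quad\bar G:=\min(G,1-G).
\]
The indicator covariance is therefore $\kappa\,\E(S_rS_s)$, where $\kappa=\prod_{j=1}^2\min(\tau_j,1-\tau_j)\le1/4$. For $r=s$ it does not depend on $S$.

Let $S$ be stationary with correlations $\rho_h$, and let another centred sign sequence $\tilde S$ satisfy
\begin{equation}\label{close}
|\E(\tilde S_r\tilde S_s)-\rho_{r-s}|\le|r-s|/T\qquad\text{for all }r,s.
\end{equation}
The right-hand side of (\ref{lss}) with $L=1$ always exceeds $|r-s|/(2T)$. So $\tilde Y$ may serve as row $T$ of a standard array with approximating processes $X_u=Y$; rows left unspecified are taken equal to $Y$. If $\tilde S$ is stationary too, that array is a $T$-twin of the array whose rows all equal $\tilde Y$. We use three constructions, and the Rudin-Shapiro signs $\varepsilon_k=\pm1$, which satisfy (Rudin~1959)
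\begin{equation}\label{rs}
\sup_\omega\Big|\sum_{k=0}^{n-1}\varepsilon_ke^{ik\omega}\Big|\le\sqrt{2n}\qquad\text{when $n$ is a power of two.}
\end{equation}

{\em Random intervals.} This construction thresholds the classical infinite-server queue. Let $z(h)$, $h\ge0$, be convex and nonincreasing, with $z(0)=1$ and limit zero. Its second differences $\pi_l=z(l-1)-2z(l)+z(l+1)$ are nonnegative, and $z(h)=\sum_{l\ge1}\pi_l(l-h)_+$. Attach to each interval of $l$ integers an independent Poisson count with mean $\pi_l\log2$. Set $S_t=1$ if all intervals containing $t$ have count zero, and $S_t=-1$ otherwise. Then $S$ is stationary, $P(S_0=1)=1/2$, and $P(S_0=S_h=1)=2^{z(h)-2}$. Thus
\[
\rho_h=2^{z(h)}-1,\qquad\text{and moreover}\qquad\beta(h)\le3z(h).
\]
To see the last bound, delete the intervals containing both $0$ and $h$. This makes $(S_t)_{t\le0}$ and $(S_t)_{t\ge h}$ independent, and it changes their joint law and each of their two laws by at most $z(h)$ in total variation. Below we use that $2^x$ has derivative in $[1/2,2]$ on $[0,1]$.

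Take $z(0)=1$ and $z(h)=\frac13\sup_{k\ge1}a(k)\big(1-h/(k+1)\big)_+$ for $h\ge1$. This sequence is convex and nonincreasing, and $a(2h-1)/6\le z(h)\le a(h)/3$.

For (b), let $\tilde z(h)=(z(h)-h/(2T))_+$, which is again convex. Then (\ref{close}) holds, and for $h\ge1$,
\[
\rho_h-\tilde\rho_h\ge\tfrac12\min\{z(h),h/(2T)\}\ge\tfrac1{12}\min\{a(k),k/T\},\qquad k\in\{2h-1,2h\}.
\]
Hence $\sum_{h\ge1}(\rho_h-\tilde\rho_h)^q\ge\frac12\,12^{-q}R_q(T)^q$. Evaluation at $\omega=0$ and Parseval's identity give (b).

If $\sum a(h)=\infty$, then $\sum z(h)=\infty$. Put $\tilde z(0)=1$ and $\tilde z(h)=(z(h)-\theta)_+/(2T)$ for $h\ge1$, with $\theta=\theta_T>0$ chosen by continuity so that $\sum_{h\ge1}\tilde z(h)=1$. This convex sequence gives $\beta\le a$, $0\le\tilde\rho_h\le1/T$ for $h\ge1$, and $\frac12\le\sum_{h\ge1}\tilde\rho_h\le2$. So (\ref{close}) holds with i.i.d.\ $S$, (A) holds with $K=2$, and $\W(0)-\f^u(0)\ge\kappa/(2\pi)$. This is the second example in (a).

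{\em Random cosines.} Let $\nu$ be a symmetric probability measure on the circle. Draw $\Omega$ from $\nu$ and an independent uniform phase $\Phi$. Given these, let the $S_t$ be independent with means $\cos(\Omega t+\Phi)$. Then $S$ is stationary and centred, and $\rho_h=\hat\nu_h/2$ for $h\ne0$.

Let $n=\lfloor\sqrt T/2\rfloor$ and $|b_h|\le1$. The function $\frac1{2\pi}\big(1+\frac4T\sum_{h=1}^nb_hh\cos h\omega\big)$ is a probability density. It yields $\tilde\rho_h=b_hh/T$ for $1\le h\le n$, and $\tilde\rho_h=0$ for $h>n$. Thus (\ref{close}) holds with i.i.d.\ $S$, and (A) holds with $K=1$. For $b_h=1$,
\[
\W(0)-\f^u(0)=\frac{\kappa\,n(n+1)}{2\pi T}\longrightarrow\frac\kappa{8\pi},
\]
which completes (a). For $b_h=\sin(h\pi/2)$, the continuous function $\tilde\F^u-\F^u$ equals $\kappa\lceil n/2\rceil/(\pi T)$ at $\pi/2$. This proves (f).

For (e), let $\mathcal J$ be a set of $N$ nonnegative integers with $2N8^{\max\mathcal J}\le T$, and put $w_j=N2^j/T$. We can choose disjoint intervals $[x_j,x_j+4^jw_j)\subset[1,2]$, $j\in\mathcal J$. With $\chi=\mathbb I_{[0,1/2)}-\mathbb I_{[1/2,1)}$, define
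\[
g(\omega)=\sum_{j\in\mathcal J}\frac1{6N4^j}\sum_{k=0}^{4^j-1}\varepsilon_k\,\chi\Big(\frac{\omega-x_j}{w_j}-k\Big),\qquad D(\omega)=g(\omega)-g(-\omega).
\]
The Fourier transform of $\chi$ at $x$ has modulus at most $\min(|x|/4,4/|x|)$. By (\ref{rs}), for $h\ne0$,
\[
\Big|\int g(\omega)e^{ih\omega}d\omega\Big|\le\frac{\sqrt2}{6T}\sum_{j\in\mathcal J}\min\Big(\frac{|h|w_j}4,\frac4{|h|w_j}\Big)\le\frac{4\sqrt2}{6T}\le\frac1T.
\]
Since $V(g)\le2/3$, the positive and negative parts of the symmetric measure $dD$ have the same mass, at most $2/3$. Adding the same uniform measure to both gives symmetric probability measures with $\nu-\tilde\nu=dD$. Then
\[
\rho_h-\tilde\rho_h=-\frac{ih}2\int_{-\pi}^{\pi}D(\omega)e^{ih\omega}d\omega,
\]
so (\ref{close}) holds and $\F^u-\tilde\F^u=\kappa D/2$. Finally,
\[
\int|g|^p\,d\omega=6^{-p}N^{1-p}\,T^{-1}\sum_{j\in\mathcal J}2^{j(3-2p)}.
\]
For $p>3/2$, take $\mathcal J=\{0\}$. For $p<3/2$, take $\mathcal J=\{\lfloor\log_8(T/2)\rfloor\}$. For $p=3/2$, take $\mathcal J=\{0,\dots,\lfloor\frac12\log_8T\rfloor\}$. In each case the integral is of order $r_p(T)^p$, which proves (e).

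{\em Mirrored pairs.} Here $S$ is i.i.d., and we alter only the pairs of coordinates $\{t_0-k,t_0+k\}$, $n\le k<2n$.

For (c), let $n=\lceil T^{2/(2\delta+3)}\rceil$, $\theta=(4n)^{-\delta}/5$ and $\Sigma=\sum_{k=n}^{2n-1}S_{t_0-k}S_{t_0+k}$. From $\E\Sigma^2=n$ and $\E\Sigma^4\le3n^2$ we get $\sqrt{n/3}\le\E|\Sigma|\le\sqrt n$. Let the law of $\tilde S$ have density $1+\theta\,\mathrm{sign}(\Sigma)$ with respect to that of $S$. This density is unchanged when a coordinate is flipped together with its partner, if it has one. So $\tilde S$ is centred, and only the $n$ pairs are correlated. Each has correlation
\[
\theta\,\E|\Sigma|/n\le n^{-\delta-1/2}\le n/T,
\]
and (\ref{close}) holds. As the density lies in $[1-\theta,1+\theta]$, we have $\phi(k)\le2\theta/(1-\theta)+\theta\le5\theta$ for all $k\ge1$. Also $\phi(k)=0$ for $k\ge4n$, so $\phi(k)\le k^{-\delta}$. Part (c) follows from
\[
\W(0)-\f^u(0)=\kappa\,\theta\,\E|\Sigma|/\pi\ge c\,n^{1/2-\delta}.
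\]

For (d), let $n$ be a power of two in $(T/8,T/4]$. Take the pairs independent of each other and of the remaining coordinates, with correlations $2k\varepsilon_{k-n}/T$. Then (\ref{close}) holds and $\F_{t_0,T}-\F^u=\kappa\Pi/(\pi T)$, where $\Pi(\lambda)=\sum_{k=n}^{2n-1}\varepsilon_{k-n}\sin2k\lambda$. By (\ref{rs}), $\|\Pi\|_1\ge\|\Pi\|_2^2/\|\Pi\|_\infty\ge\sqrt{n/8}$, which gives (d).\hfill$\qed$

\medskip
Part (a) disproves Proposition~1(b) of Birr et al.~(2016) as stated. Part (c) shows that both the rate and the threshold $\delta>1/2$ in Proposition~\ref{P1}(c) are sharp for the Wigner-Ville spectrum. By (d) and (e), the unprojected $\F_{t_0,T}$ is rate-optimal in $L^p$, $p<\infty$, exactly when $p\ge2$. The unicity statement of Birr et al.~(2016) remains true, and it can be made quantitative.

\begin{corol}
For any locally strictly stationary array, $\mu^u$ is the same for all choices of approximating processes. Moreover, fix $u,\tau_1,\tau_2$ and consider $T$-twins satisfying {\bf(C)} with a given $L\ge1$. As $T\to\infty$,
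\begin{enumerate}
\item[(a)] the supremum of $\|\F^u-\tilde\F^u\|_p$ over all such twins has exact order $r_p(T)$;
\item[(b)] under {\bf(A)} with a given $K\ge1$, the supremum of $\|\F^u-\tilde\F^u\|_\infty$ has exact order $T^{-1/2}$;
\item[(c)] under any one of {\bf(E)}, $\alpha\le a$ or $\beta\le a$, the suprema of $\|\f^u-\tilde\f^u\|_\infty$ and $\|\f^u-\tilde\f^u\|_2$ have exact orders $R_1(T)$ and $R_2(T)$, whenever these are finite.
\end{enumerate}
In these three settings, no functional of the distribution of row $T$ approximates the spectrum at a better worst-case rate.
\end{corol}

\noindent\textbf{Proof.} The first claim needs only (\ref{lss}), by which $G^u_h=\lim_TF_{t_0,t_0-h;T}$. Twins have the same $\W$ and $\F_{t_0,T}$, and may be given the same $\F^*_{t_0,T}$. The upper bounds thus follow from Propositions~\ref{P1} and~\ref{P2}, and the lower bounds from Proposition~\ref{P3}. Any functional of the distribution of row $T$ takes the same value on both twins. For one of them, its error is at least half the distance between their spectra.\hfill$\qed$

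\end{document}
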